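\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\Zmark}{\mathsf Z}
\newcommand{\tp}{\mathsf T}
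\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Risk-Sensitive Linear--Quadratic Control with Multiplicative and Nondegenerate Additive Noise: Solvability Criteria and the Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a finite-horizon linear--quadratic (LQ) problem with multiplicative noise has a finite entropic recursive cost, that is, a finite exponential-of-quadratic cost. Throughout, the quadratic cost is coercive in the control and the terminal state, and the state carries a nondegenerate additive Brownian noise independent of the bounded random coefficients. For one Brownian channel $(CX+Du)\dd W$, no jumps, and constant $C$, $D$ and input matrix $B$, some control has finite cost for some risk parameter if and only if $\cE+B\ker D=\R^n$. Here $\cE$ consists of the vectors whose orbit under $e^{hC}$ is bounded modulo the reachable space of $(C,D)$. A related exact criterion covers any number of separate state-dependent and control-dependent channels. For one channel we also locate the initial states of finite value: an uncontrollable eigenvalue of $(C,D)$ off the imaginary axis forces an almost sure state constraint and excludes every feedback of linear growth. The proofs rest on an identity that holds for random coefficients and for jumps that a linear feedback makes nonexpansive in a Euclidean norm. The breakdown point equals $1/(2\gamma_*^2)$, where $\gamma_*$ is the best almost sure disturbance attenuation level. When the only multiplicative noise is one Poisson channel with constant coefficients, the criterion is power boundedness of the uncontrollable jump map. With two marks, solvability is undecidable.
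\end{abstract}

\section{Introduction}\label{sec:intro}

An LQ controller minimizes the mean of a quadratic cost and gives little protection against its tail. The classical remedy is the risk-sensitive criterion $\theta^{-1}\log\E\exp(\theta\cdot\text{cost})$ with $\theta>0$. It is the recursive cost, in the sense of \citet{DE}, with an entropic generator. When the noise multiplies the state or the control, as in portfolio models or with an uncertain actuator gain, linear feedback typically produces lognormal tails, and the criterion is infinite. The first question is therefore whether any control, linear or not, makes it finite. We answer this question for the two standard Brownian models, under full information, coercive weights and nondegenerate additive noise.

For the risk-neutral cost, multiplicative noise is well understood. Separate state-dependent and control-dependent disturbances appear in \citet{McLane}, and \citet{CLZ} use a channel that carries both. Random coefficients are treated by \citet{Tang} and \citet{SXY}, and jumps by \citet{ZDM}. \citet{HP} develop mean-square $H^\infty$ theory, and \citet{LW} give Kalman-type tests for controllability. In these settings every square-integrable control has finite quadratic cost on a finite horizon.

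For additive noise and deterministic coefficients, \citet{Jacobson} and \citet{Whittle} solve the risk-sensitive problem by a Riccati equation. It fails beyond a breakdown value of $\theta$, which \citet{GD} relate to the optimal $H^\infty$ level. Small-noise limits for nonlinear systems are obtained by \citet{James} and \citet{FM}. \citet{Runolfsson} considers Markov switching. For switching linear systems, \citet{MB} show that the quadratic form of the value and the equivalence with the usual $H^\infty$ problem both fail. \citet{Ito} design linear controllers for discrete-time systems with random parameters. We know of no earlier necessary and sufficient condition for solvability in continuous time with state- and control-dependent noise.

Our starting point is \citet{MLM}. Following \citet{LY}, they study LQ control with a linear recursive generator, allowing jumps and random coefficients. Such a generator amounts to discounting and one equivalent change of measure, and they point out that integrability of a control need not survive this change. The entropic cost is a penalized supremum over all changes of measure \citep{DMR,DJP}. A control of finite entropic cost must therefore perform well under all of their measures simultaneously. Letting their Brownian aggregator tend to infinity on short intervals produces our algebraic conditions.

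Three difficulties arise. There is no Riccati equation to solve, because the value can be infinite outside a bounded set. A necessary condition has to exclude every adapted control, so an analysis of linear feedback is not enough. Finally, white noise cannot be cancelled with finite energy, and a multiplicative channel can amplify an arbitrarily small residual.

We obtain four results. First, for random coefficients and suitably nonexpansive jumps, the breakdown point is determined by an attenuation level that is required to hold almost surely (Theorem~\ref{thm:breakdown}). Second, and this is the main result, we characterize solvability when there are no jumps, the input and noise matrices are constant, and the Brownian channels are either single or separated (Theorem~\ref{thm:rank}). Roughly, feedback must turn the noise into a rotation on a subspace, and the remaining directions must be directly actuated. Third, for a single channel we locate the initial states of finite value (Theorem~\ref{thm:domain}). Fourth, we give the criterion for a single Poisson channel with constant coefficients (Theorem~\ref{thm:jump}). All four results assume coercive weights and nondegenerate additive noise independent of the coefficients. Two ingredients are known from other problems. Tangency of the diffusion to level sets is the mechanism of stochastic viability and almost sure stabilization \citep{AD,BC}, and logarithmic barriers occur in state-constrained control \citep{LL}.

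Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:level} identifies the breakdown point. Sections~\ref{sec:rank} and~\ref{sec:jumps} prove the Brownian and Poisson criteria. Section~\ref{sec:examples} contains examples, and Appendix~\ref{app:undec} treats two jump marks.

\section{Noises, state dynamics, and the entropic criterion}\label{sec:model}

\subsection{The model}

Fix $0<T<\infty$. The probability space $(\Omega,\cF,\Pp)$ is the completed product of two factors. The first, the \emph{environment}, carries a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $\mu$ on $[0,T]\times\Zmark$. The compensator is $\nu(\mathrm de)\dd s$ with $\nu$ finite, and $\widetilde\mu$ is the compensated measure. The second factor is $k$-dimensional Wiener space, with coordinate process $W^0$. Let $\G=(\cG_t)$ and $\F=(\cF_t)$ be the augmented filtrations of $(W,\mu)$ and $(W,\mu,W^0)$, and put $\E_t=\E[\,\cdot\mid\cF_t]$.

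We write $\|u\|^2=\int_0^T|u_s|^2\dd s$; for a process this is a random variable. The spaces $\cU$ and $\cW$ consist of the $\F$-predictable processes, valued in $\R^m$ and $\R^k$ respectively, for which this variable is integrable. The $\G$-predictable elements of $\cU$ form $\cU_\G$. The letter $c$ denotes deterministic constants that may change between lines.

For $\xi\in\R^n$ and $u\in\cU$, the state solves
\begin{equation}\label{eq:state}
\begin{aligned}
\mathrm dX={}&(AX+Bu)\dd s+\sum_{i=1}^d(C_iX+D_iu)\dd W^i\\
&+\int_\Zmark[E(e)X_-+F(e)u]\,\widetilde\mu(\mathrm ds,\mathrm de)+\Sigma\dd W^0,\qquad X_0=\xi.
\end{aligned}
\end{equation}
Replacing the additive noise by a disturbance $w\in\cW$ gives
\begin{equation}\label{eq:dist}
\begin{aligned}
\mathrm dx={}&(Ax+Bu+\Sigma w)\dd s+\sum_{i=1}^d(C_ix+D_iu)\dd W^i\\
&+\int_\Zmark[E(e)x_-+F(e)u]\,\widetilde\mu(\mathrm ds,\mathrm de),\qquad x_0=\xi.
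\end{aligned}
\end{equation}
For a gain $K$ we write $A^K=A+BK$, $C_i^K=C_i+D_iK$ and $E^K=E+FK$.

\begin{assumption}\label{ass:state}
The coefficients $A,B,C_i,D_i,E,F,\Sigma$ are bounded and $\G$-predictable, and $\Sigma\Sigma^\tp$ is uniformly positive definite.
\end{assumption}

Thus $\Sigma^\dagger=\Sigma^\tp(\Sigma\Sigma^\tp)^{-1}$ is a bounded right inverse of $\Sigma$. Both equations have unique solutions, which depend continuously on $(\xi,u,w)$ in the norm $(\E\sup_s|X_s|^2)^{1/2}$. With $\ell(s,x,u)=\ip{Q_sx}{x}+2\ip{S_sx}{u}+\ip{R_su}{u}$, define
\[
\Psi(X,u)=\ip{GX_T}{X_T}+\int_0^T\ell(s,X_s,u_s)\dd s,\qquad
\cN(X,u)=\sup_{s\le T}|X_s|^2+\|u\|^2.
\]

\begin{assumption}\label{ass:weights}
The processes $Q,S,R$ are bounded and $\G$-predictable, and $G$ is bounded and $\cG_T$-measurable. For some $\delta>0$, $G\succeq\delta I$ and $\ell(s,x,u)\ge\delta|u|^2$.
\end{assumption}

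Then $\sqrt\Psi$ is pathwise a seminorm, and $\delta\|u\|^2\le\Psi\le c\,\cN$.

\subsection{The recursive cost and equivalent measures}

For $\theta>0$, set
\[
J_\theta(\xi;u)=\theta^{-1}\log\E\,e^{\theta\Psi(X,u)}\in[0,\infty],\qquad
V_\theta(\xi)=\inf_{u\in\cU}J_\theta(\xi;u).
\]
This is the recursive cost with generator $\ell+\frac\theta2|Z|^2+\theta^{-1}\int(e^{\theta U}-1-\theta U)\dd\nu$. We use only the displayed formula.

For a bounded deterministic $\beta:[0,T]\to\R^d$, let $\Pp^\beta$ have density $\exp(\int_0^T\beta\cdot\mathrm dW-\frac12\|\beta\|^2)$. The density has moments of all orders. Under $\Pp^\beta$ the state acquires the drift $\sum_i\beta_i(C_iX+D_iu)$. Jensen's inequality gives the entropy bound
\begin{equation}\label{eq:entropy}
\E^\beta_t\zeta\le\tfrac12\|\beta\|^2+\log\E_te^{\zeta},\qquad\zeta\ge0.
\end{equation}

\begin{lemma}\label{lem:apriori}
Under Assumptions~\ref{ass:state} and~\ref{ass:weights}, there are $c_0,c_1>0$ such that the solutions of \eqref{eq:state} and \eqref{eq:dist} satisfy
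\begin{equation}\label{eq:backward}
|X_t|\le c_1\E_t\sqrt{\Psi(X,u)},\qquad |x_t|\le c_1\E_t\big[\sqrt{\Psi(x,u)}+\|w\|\big],
\end{equation}
and, for every $\theta>0$,
\begin{equation}\label{eq:expN}
\E\,e^{c_0\theta\cN(X,u)}\le2\,\E\,e^{\theta\Psi(X,u)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta=|X_T|+\int_0^T|Bu|\dd s\le c\sqrt\Psi$. Since $X_s=\E_s[X_T-\int_s^T(AX+Bu)\dd r]$, we have $\E_t|X_s|\le\E_t\zeta+c\int_s^T\E_t|X_r|\dd r$ for $s\ge t$. The backward Gronwall inequality gives the first bound in \eqref{eq:backward}, and the second is proved in the same way. Enlarge $c_1$ so that $c_1^2\ge1/\delta$. By Jensen's inequality, $\exp(\theta|X_t|^2/c_1^2)\le(\E_te^{\theta\Psi/2})^2$. Doob's inequality yields $\E\exp(\theta\sup|X|^2/c_1^2)\le4\E e^{\theta\Psi}$. Cauchy--Schwarz now gives \eqref{eq:expN} with $c_0=1/(2c_1^2)$.
\end{proof}

\begin{lemma}\label{lem:closure}
Let Assumptions~\ref{ass:state} and~\ref{ass:weights} hold.
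\begin{enumerate}
\item[(i)] Let $\xi_j\to\xi$, $w^j\to w$ in $\cW$ and $u^j\to u$ weakly in $\cU$, and let $x^j,x$ be the corresponding solutions of \eqref{eq:dist}. If $\Psi(x^j,u^j)\le\zeta_j$ and $\zeta_j\to\zeta$ in $L^1$, then $\Psi(x,u)\le\zeta$ a.s.
\item[(ii)] If $V_\theta(\xi)<\infty$, the value is attained by a unique control.
\end{enumerate}
\end{lemma}

\begin{proof}
By Mazur's lemma, convex combinations of the tails of $(u^j)$ converge strongly. Apply the same combinations to $\xi_j,w^j,\zeta_j$. Convexity of $\Psi$ preserves the inequality, and the costs converge in $L^1$. This proves (i). In (ii), a minimizing sequence is bounded because $\delta\E\|u\|^2\le J_\theta(\xi;u)$. Mazur's lemma, convexity of $u\mapsto\E e^{\theta\Psi}$ and Fatou's lemma give a minimizer. The pathwise cost of $(u+u')/2$ is at most the average of the two costs minus $\delta\|u-u'\|^2/4$, which gives uniqueness.
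\end{proof}

\section{The almost sure attenuation level and the breakdown point}\label{sec:level}

\subsection{Attenuation strategies}

We use nonanticipative maps in the sense of \citet{EK}.

\begin{definition}\label{def:level}
A \emph{strategy} is a map $w\mapsto u^w$ from the deterministic space $L^2(0,T;\R^k)$ to $\cU_\G$ such that $u^w=u^{w'}$ a.e.\ on $[0,t]\times\Omega$ whenever $w=w'$ a.e.\ on $[0,t]$. It \emph{achieves level} $\gamma\ge0$ if, for every $w$, the solution $x^w$ of \eqref{eq:dist} with $\xi=0$ and control $u^w$ satisfies
\[
\Psi(x^w,u^w)\le\gamma^2\|w\|^2\quad\text{a.s.}
\]
Let $\gamma_*\in[0,\infty]$ be the infimum of the achievable levels, and put $\theta_*=1/(2\gamma_*^2)$.
\end{definition}

\begin{lemma}\label{lem:approx}
Under Assumptions~\ref{ass:state} and~\ref{ass:weights}, let $w\mapsto u^{w,j}$, $j\in\mathbb N$, be strategies, with states $x^{w,j}$ started from $\xi_j\to0$. Suppose that $\Psi(x^{w,j},u^{w,j})\le\gamma^2\|w\|^2+\zeta^{w,j}$, where $\zeta^{w,j}\to0$ in $L^1$ for each $w$. Then $\gamma_*\le\gamma$.
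\end{lemma}

\begin{proof}
For each $w$, the sequence $(u^{w,j})_j$ is bounded in the Hilbert space $\cU_\G$. Fix one free ultrafilter on $\mathbb N$ and let $u^w$ be the weak limit along it. Equality on $[0,t]\times\Omega$ passes to these limits, so $w\mapsto u^w$ is a strategy. Each $u^w$ is also the weak limit of a subsequence, and Lemma~\ref{lem:closure}(i) applies.
\end{proof}

\begin{proposition}\label{prop:lower}
Under Assumptions~\ref{ass:state} and~\ref{ass:weights}, if $J_\theta(\xi;u)<\infty$ for some $\xi$ and $u$, then $\gamma_*^2\le1/(2\theta)$.
\end{proposition}

\begin{proof}
Fix a deterministic $w$ and $j\in\mathbb N$. Change the measure on the second factor so that $W^0-j\int_0^\cdot w\dd s$ is a Brownian motion, and let $\mathsf E^j$ denote integration over that factor alone. By \eqref{eq:expN} and H\"older's inequality, $\cN(X,u)$ remains integrable. Define
\[
u^{w,j}=j^{-1}\mathsf E^ju,\qquad x^{w,j}=j^{-1}\mathsf E^jX.
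\]
Fubini's theorem gives $u^{w,j}\in\cU_\G$. The law of $W^0$ on $[0,t]$ depends only on $w|_{[0,t]}$, so $w\mapsto u^{w,j}$ is a strategy.

The operator $\mathsf E^j$ commutes with the coefficients and with integration against $\mathrm ds$, $W$ and $\widetilde\mu$. It annihilates integrals against the new Brownian motion. Both facts hold for simple integrands and extend by isometry. Hence $x^{w,j}$ solves \eqref{eq:dist} from $\xi/j$ with control $u^{w,j}$. For a fixed environment, Jensen's inequality and the entropy bound on Wiener space give
\[
j^2\Psi(x^{w,j},u^{w,j})\le\mathsf E^j\Psi(X,u)\le\frac{j^2\|w\|^2}{2\theta}+\frac1\theta\log\E\big[e^{\theta\Psi(X,u)}\mid\cG_T\big].
\]
The last term is nonnegative, integrable and independent of $j$. Divide by $j^2$ and apply Lemma~\ref{lem:approx}.
\end{proof}

The exceptional set in Definition~\ref{def:level} depends on $w$, so a random disturbance cannot be substituted directly.

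\begin{lemma}\label{lem:response}
Under Assumptions~\ref{ass:state} and~\ref{ass:weights}, let $\gamma_*<\gamma<\infty$. For every $w\in\cW$ there is $u\in\cU$ such that the solution of \eqref{eq:dist} with $\xi=0$ satisfies $\Psi(x,u)\le\gamma^2\|w\|^2$ a.s. We call $(x,u)$ a \emph{response} to $w$.
\end{lemma}

\begin{proof}
Take a strategy of level $\gamma$. First let $w=\sum_ja_j\1_{(t_j,t_{j+1}]}$, where each $a_j$ is $\cF_{t_j}$-measurable and takes finitely many values. Then $w$ has finitely many paths $w^l$; put $u=u^{w^l}$ on $\{w=w^l\}$. On $(t_j,t_{j+1}]$ this choice depends only on $a_0,\dots,a_j$, so $u$ has a predictable version. Solutions of \eqref{eq:dist} can be pasted at $t_j$ on $\cF_{t_j}$-events. Induction on $j$ gives $x=x^{w^l}$ on $\{w=w^l\}$, and the bound follows. Such step processes are dense in $\cW$. Responses to a convergent sequence of them are bounded in $\cU$, and Lemma~\ref{lem:closure}(i) applies along a subsequence.
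\end{proof}

\subsection{Confinement of the additive noise}

For the converse of Proposition~\ref{prop:lower}, we split the white noise into a square-integrable disturbance and a residual that is bounded on every path.

\begin{assumption}\label{ass:jump}
There are a bounded $\G$-predictable gain $K$ and a fixed Euclidean norm on $\R^n$ in which $I+E^K(s,e,\omega)$ has operator norm at most one for all $(s,e,\omega)$.
\end{assumption}

This holds with $K=0$ when $E=0$, and it places no restriction on $C_i$ or $D_i$. After a constant linear change of state coordinates, we take the norm to be $|\cdot|$.

\begin{lemma}\label{lem:confine}
Under Assumptions~\ref{ass:state} and~\ref{ass:jump}, for each $0<a<1/2$ there is $\rho\in(0,1]$ with the following property. If $|\xi|<\rho$, there is $w\in\cW$ with $\E e^{a\|w\|^2}<\infty$ such that the solution of
\begin{equation}\label{eq:residual}
\mathrm dr=\Sigma(\mathrm dW^0-w\dd s)+\sum_iC_i^Kr\dd W^i+\int_\Zmark E^K(e)r_-\,\mu(\mathrm ds,\mathrm de),\qquad r_0=\xi,
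\end{equation}
satisfies $|r_s|<\rho$ for all $s\le T$, a.s.
\end{lemma}

\begin{proof}
For $N\ge1$ and $|y|<\rho\le1$, put $\varphi(y)=-N\log(1-|y|^2/\rho^2)\ge0$ and $g=\nabla\varphi=2Ny/(\rho^2-|y|^2)$. Then
\[
\nabla^2\varphi=\frac{2N}{\rho^2-|y|^2}I+\frac{gg^\tp}{N},\qquad
\frac N{\rho^2-|y|^2}=\frac N{\rho^2}+\frac{|y||g|}{2\rho^2}\le\frac{2N}{\rho^2}+\frac{|g|^2}N.
\]
Use the feedback $w=\Sigma^\tp g(r_-)$, so that $|g(r_-)|\le c|w|$. The coefficients of \eqref{eq:residual} are locally Lipschitz in the ball, and jumps do not increase $|r|$. For large $j$, a solution therefore exists up to the first time $\tau_j$ at which $|r|\ge\rho(1-1/j)$.

The continuous martingale part of $\varphi(r)$ is
\[
M=\int_0^\cdot w\cdot\mathrm dW^0+\sum_i\int_0^\cdot\ip{g(r)}{C_i^Kr}\dd W^i,\qquad
\mathrm d\langle M\rangle\le(1+c\rho^2)|w|^2\dd s.
\]
The first-order drift is $-|w|^2$, the second-order drift is at most $c|w|^2/N+cN/\rho^2$, and the jumps of $\varphi(r)$ are nonpositive. Here $c$ does not depend on $N$ or $\rho$. For $t\le\tau_j\wedge T$, It\^o's formula gives
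\[
\varphi(r_t)+\Big(\frac12-\frac cN-c\rho^2\Big)\int_0^t|w|^2\dd s\le\varphi(\xi)+\frac{cNT}{\rho^2}+M_t-\frac12\langle M\rangle_t.
\]
Choose $N$ and $\rho$ so that the bracket is at least $a$. As $\exp(M-\frac12\langle M\rangle)$ is a supermartingale,
\[
\sup_j\E\exp\Big(\varphi(r_{\tau_j\wedge T})+a\int_0^{\tau_j\wedge T}|w|^2\dd s\Big)<\infty.
\]
Since $\varphi$ tends to infinity at the boundary, $\Pp(\tau_j\le T)\to0$. Monotone convergence gives the exponential moment.
\end{proof}

\begin{theorem}\label{thm:breakdown}
Let Assumptions~\ref{ass:state} and~\ref{ass:weights} hold.
\begin{enumerate}
\item[(i)] If $\theta>\theta_*$, then $J_\theta(\xi;u)=\infty$ for all $\xi$ and $u$.
\item[(ii)] If Assumption~\ref{ass:jump} also holds and $0<\theta<\theta_*$, then $V_\theta$ is finite on a neighborhood of the origin, and it is attained there by a unique control.
\end{enumerate}
\end{theorem}

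\begin{proof}
Part (i) is Proposition~\ref{prop:lower}. For (ii), choose $\gamma>\gamma_*$ and $a$ with $\theta\gamma^2<a<1/2$. Take $\rho,r,w$ from Lemma~\ref{lem:confine} and set
\[
\widetilde w=w+\Sigma^\dagger\Big(A^K-\int_\Zmark E^K\dd\nu\Big)r_-.
\]
Then $r$ solves \eqref{eq:state} with control $Kr_-$ and the additional drift $-\Sigma\widetilde w$. Let $(\widetilde x,\widetilde u)$ be a response to $\widetilde w$. The sum $X=r+\widetilde x$ solves \eqref{eq:state} with $u=Kr_-+\widetilde u$. Since $r$ and $\widetilde w-w$ are bounded, $\sqrt{\Psi(X,u)}\le c+\gamma\|w\|$. Thus $\theta\Psi(X,u)\le c+a\|w\|^2$, and the cost is finite. Lemma~\ref{lem:closure}(ii) gives the optimizer.
\end{proof}

\begin{remark}\label{rem:invariance}
A strategy of finite level has essentially bounded energy for each $w$. Hence $\gamma_*$ does not change under an equivalent change of the law of the environment. The measures of \citet{MLM} preserve the form of \eqref{eq:state} and Assumptions~\ref{ass:state}--\ref{ass:jump}. Under these assumptions, the breakdown point is therefore the same for all of their Brownian and jump aggregators.
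\end{remark}

\section{The solvability criterion for Brownian multiplicative noise}\label{sec:rank}

We now decide when $\theta_*>0$. The matrices $A$ and $\Sigma$ and the weights may remain random.

\begin{assumption}\label{ass:brownian}
We have $E=F=0$, and $B,C_i,D_i$ are constant. Either $d=1$ (\emph{single channel}), or $d>1$ and for each $i$ one of $C_i,D_i$ is zero (\emph{separated channels}).
\end{assumption}

\subsection{The subspace of bounded orbits}

For $d=1$, write $C=C_1$, $D=D_1$ and $\cR=\im[D,CD,\dots,C^{n-1}D]$. For $d>1$, put $\cR=\{0\}$. In both cases $\cR$ is invariant under every $C_i$, and $\im D_i\subset\cR$ whenever $C_i\ne0$. Let $\Gamma$ be the group generated by the matrices $e^{hC_i}$, $h\in\R$, and define
\begin{equation}\label{eq:E}
\cE=\Big\{y\in\R^n:\ \sup_{g\in\Gamma}\dist(gy,\cR)<\infty\Big\}.
\end{equation}
This subspace contains $\cR$. It is invariant under $\Gamma$, and hence under every $C_i$.

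\begin{lemma}\label{lem:skew}
Under Assumption~\ref{ass:brownian}, there are a constant gain $K$ and an inner product $\ip{\cdot}{\cdot}_\circ$ on $\cE$ such that every $C_i^K$ maps $\cE$ into itself and is skew-adjoint there.
\end{lemma}

\begin{proof}
It suffices to find $K$ for which the $e^{hC_i^K}$ generate a bounded group on $\cE$. Averaging an inner product over the compact closure of this group then gives $\ip{\cdot}{\cdot}_\circ$. For $d>1$, take $K=0$.

Let $d=1$. Every $C^K$ preserves $\cR$ and $\cE$ and induces the same map $\bar C$ on $\cE/\cR$. By \eqref{eq:E}, $\bar C$ is semisimple with spectrum on the imaginary axis. The pair $(C|_\cR,D)$ is controllable, so feedback can assign any conjugate-symmetric spectrum on $\cR$ \citep{Wonham}. Choose $K$ on $\cR$ so that $C^K|_\cR$ has simple eigenvalues on the imaginary axis, and so that none of the nonzero ones is an eigenvalue of $\bar C$.

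Let the classes of $y_1,\dots,y_l$ form a basis of $\ker\bar C$. Since $Cy_j\in\cR=C\cR+\im D$, we may change $y_j$ by an element of $\cR$ so that $Cy_j=-Du_j$ for some $u_j$. Put $Ky_j=u_j$ and extend $K$ linearly. Then $C^Ky_j=0$, so zero has equal algebraic and geometric multiplicities for $C^K|_\cE$. Every other eigenvalue occurs on only one of $\cR$ and $\cE/\cR$, where it is semisimple. Thus $C^K|_\cE$ is semisimple with spectrum on the imaginary axis, and $e^{hC^K}|_\cE$ is bounded.
\end{proof}

The next lemma shows that a change of measure can apply any element of $\Gamma$, modulo $\cR$, before the drift has time to react.

\begin{lemma}\label{lem:steer}
Let Assumptions~\ref{ass:state} and~\ref{ass:brownian} hold, and fix $t<T$ and $g\in\Gamma$. There is a constant $c_g$ and, for every small $\varepsilon>0$, a bounded deterministic $\beta$ such that
\begin{equation}\label{eq:steer}
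\dist(gX_t,\cR)\le(1+c_g\sqrt\varepsilon)\,\E_t^\beta\sqrt{\cN(X,u)}
\end{equation}
for all solutions of \eqref{eq:state} with $\E\cN^2<\infty$. Moreover, if $x$ solves \eqref{eq:dist} and $\cN(x,u)+\|w\|^2$ is essentially bounded, then $x_s\in\cE$ for all $s$, a.s.
\end{lemma}

\begin{proof}
Write $g=e^{h_lC_{i_l}}\cdots e^{h_1C_{i_1}}$ with all $C_{i_j}\ne0$, and let $t'=t+l\varepsilon\le T$. On $(t+(j-1)\varepsilon,t+j\varepsilon]$ put $\beta_{i_j}=h_j/\varepsilon$, and let $\beta$ vanish otherwise. Let $\Phi_s$ be the transition matrix of $\dot y=\sum_i\beta_iC_iy$ from $s$ to $t'$. It preserves $\cR$, is bounded uniformly in $\varepsilon$, and equals $g$ at $s=t$. Under $\Pp^\beta$, the drift of $\Phi X$ is $\Phi(AX+Bu+\sum_i\beta_iD_iu)$, and the last term lies in $\cR$. Therefore
\[
gX_t-\E_t^\beta\Big[X_{t'}-\int_t^{t'}\Phi(AX+Bu)\dd s\Big]\in\cR,
\]
and Cauchy--Schwarz gives \eqref{eq:steer}.

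The same estimate holds for $x$ with $\cN(x,u)+\|w\|^2$ in place of $\cN$. If this variable is at most $M^2$, letting $\varepsilon\downarrow0$ gives $\dist(gx_t,\cR)\le M$ a.s. Use countable dense sets of $g$ and $t$, and continuity of $x$.
\end{proof}

\subsection{Necessary and sufficient conditions}

Put $U_0=\{u\in\R^m:D_iu\in\cE\text{ for all }i\}$. For $h\in\R^d$, write $C_h=\sum_ih_iC_i$ and $D_h=\sum_ih_iD_i$.

\begin{theorem}\label{thm:rank}
Under Assumptions~\ref{ass:state}, \ref{ass:weights} and~\ref{ass:brownian}, the following are equivalent.
\begin{enumerate}
\item[(a)] $J_\theta(\xi;u)<\infty$ for some $\theta>0$, $\xi\in\R^n$ and $u\in\cU$.
\item[(b)] $\gamma_*<\infty$.
\item[(c)] There is a constant $c_2$ such that, for all $h\in\R^d$ and $v\in\R^n$, some $u\in U_0$ satisfies
\begin{equation}\label{eq:criterion}
D_hu=0,\qquad v+Bu\in\cE,\qquad|u|\le c_2|v|.
\end{equation}
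\end{enumerate}
If at most one $D_i$ is nonzero and $D=\sum_iD_i$, condition \textup{(c)} reads
\begin{equation}\label{eq:rank}
\cE+B\ker D=\R^n.
\end{equation}
When these conditions hold and $0<\theta<\theta_*$, the value is finite and uniquely attained near the origin, and
\begin{equation}\label{eq:growth}
\limsup_{\lambda\to\infty}\lambda^{-2}V_\theta(\lambda\xi)<\infty\quad\Longleftrightarrow\quad\xi\in\cE.
\end{equation}
\end{theorem}

\begin{proof}
Assumption~\ref{ass:jump} holds because $E=0$. Theorem~\ref{thm:breakdown} therefore gives the equivalence of (a) and (b) and the assertion near the origin. The form \eqref{eq:rank} of (c) follows from $\ker D\subset U_0$.

\emph{Step 1: \textup{(b)} implies \textup{(c)}.}
We may take $|h|=|v|=1$; the constants below do not depend on $h$, $v$ or $\varepsilon$. For small $\varepsilon>0$, let $(x,u)$ be a response to $w=\Sigma^\dagger v\1_{(0,\varepsilon]}$. Then $\|w\|^2\le c\varepsilon$, and \eqref{eq:backward} gives $\cN(x,u)\le c\varepsilon$ a.s. By Lemma~\ref{lem:steer}, $x$ stays in $\cE$. Its projection on $\cE^\perp$ has zero quadratic variation, so $C_ix+D_iu\in\cE$ a.e.\ for each $i$. Hence $u\in U_0$ a.e.

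Take $\beta=\varepsilon^{-1}h\1_{(0,\varepsilon]}$. Let $\bar x,\bar u,\bar a$ be the averages $\varepsilon^{-1}\E^\beta\int_0^\varepsilon(\cdot)\dd s$ of $x$, $u$ and $Ax$. Taking expectations in \eqref{eq:dist} gives
\begin{equation}\label{eq:average}
\E^\beta x_\varepsilon=\varepsilon(\bar a+B\bar u+v)+C_h\bar x+D_h\bar u.
\end{equation}
The bound on $\cN$ also holds $\Pp^\beta$-a.s. Thus $|\bar u|\le c$, while $\bar x$, $\bar a$ and $\E^\beta x_\varepsilon$ are $O(\sqrt\varepsilon)$. By \eqref{eq:average}, $D_h\bar u=O(\sqrt\varepsilon)$. Moreover $\bar u\in U_0$, so $\E^\beta x_\varepsilon$, $C_h\bar x$ and $D_h\bar u$ all lie in $\cE$. Hence $\bar a+B\bar u+v\in\cE$. Every limit point of $\bar u$ as $\varepsilon\downarrow0$ satisfies \eqref{eq:criterion}.

\emph{Step 2: a tangential selection.}
Assume (c), and take $K$ and $\ip{\cdot}{\cdot}_\circ$ from Lemma~\ref{lem:skew}. Fix $y\in\cE$ and $v\in\R^n$. The set
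\[
\big\{(\ip{y}{D_iu}_\circ)_{i\le d}:\ u\in U_0,\ v+Bu\in\cE,\ |u|\le c_2|v|\big\}\subset\R^d
\]
is compact and convex, and by (c) it meets $h^\perp$ for every $h$. It cannot be strictly separated from the origin, so it contains the origin. Letting $v$ run through the standard basis gives an $m\times n$ matrix $L=L_y$ with
\begin{equation}\label{eq:L}
\im L\subset U_0,\qquad\im(I+BL)\subset\cE,\qquad|L|\le c_2\sqrt n,
\end{equation}
and $\ip{y}{D_iL_yv}_\circ=0$ for all $i$ and $v$. The constraints \eqref{eq:L} are convex. Combine the matrices $L_y$ by a smooth partition of unity on $\cE$, subordinate to the balls of radius $1/j$ about the points $y$. This gives a smooth field $L^j(y)$ satisfying \eqref{eq:L} and
\begin{equation}\label{eq:tangent}
|\ip{y}{D_iL^j(y)v}_\circ|\le c|v|/j.
\end{equation}
Under \eqref{eq:rank}, one constant matrix with range in $\ker D$ serves for all $y$ and $j$.

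\emph{Step 3: \textup{(c)} implies \textup{(b)}.}
For a deterministic $w$ and $\xi\in\cE$, use the control $u=Kx+L^j(x)v$, where $v=A^Kx+\Sigma w$. Equation \eqref{eq:dist} becomes
\[
\mathrm dx=(I+BL^j(x))v\dd s+\sum_i\big(C_i^Kx+D_iL^j(x)v\big)\dd W^i,
\]
which is an equation in $\cE$. Its local Lipschitz constants are square integrable in time, and its coefficients are bounded by $c(|x|+|w_s|)$, uniformly in $j$. It has a unique $\G$-adapted solution, with $\E\sup|x|^2$ bounded uniformly in $j$. By uniqueness, $u$ is nonanticipative in $w$.

Let $M^j$ be the martingale part of $|x|_\circ^2$. Skew-adjointness and \eqref{eq:tangent} give $\langle M^j\rangle_T\le c\|v\|^2/j^2$, so $\sup|M^j|\to0$ in $L^1$. The drift of $|x|_\circ^2$ is at most $c(|x|_\circ^2+|w|^2)$. The pathwise Gronwall inequality yields
\[
\Psi(x,u)\le c\big(|\xi|^2+\|w\|^2+\sup_s|M^j_s|\big).
\]
For $\xi=0$, Lemma~\ref{lem:approx} gives $\gamma_*<\infty$. For $w=0$, Lemma~\ref{lem:closure}(i) gives an undisturbed trajectory from each $\xi\in\cE$ whose cost is at most $c|\xi|^2$ a.s.

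\emph{Step 4: growth of the value.}
Choose $\theta<\theta'<\theta_*$ and a pair $(X',u')$ with $J_{\theta'}(0;u')<\infty$. Adding the last trajectory of Step~3 gives a solution of \eqref{eq:state} from $\xi\in\cE$ with $\theta\Psi\le\theta'\Psi(X',u')+c|\xi|^2$. Hence $V_\theta(\xi)\le c(1+|\xi|^2)$ on $\cE$.

Conversely, suppose $V_\theta(\lambda\xi)\le M\lambda^2$ for large $\lambda$. By \eqref{eq:entropy} and \eqref{eq:expN}, the optimal pair from $\lambda\xi$ satisfies
\[
c_0\theta\,\E^\beta\cN\le\tfrac12\|\beta\|^2+\log2+\theta M\lambda^2.
\]
Insert this in \eqref{eq:steer} at $t=0$ and divide by $\lambda$. Letting $\lambda\to\infty$ and then $\varepsilon\downarrow0$ gives $\dist(g\xi,\cR)\le\sqrt{M/c_0}$ for all $g\in\Gamma$.
\end{proof}

\begin{remark}\label{rem:explicit}
Condition (c) does not involve $A$, $\Sigma$, $T$ or the weights. For $d=1$, let $q$ be the monic polynomial whose roots, all simple, are the eigenvalues of $C$ on the imaginary axis. Then $\cE=\{y:q(C)y\in\cR\}$. With $\mathsf R=[D,CD,\dots,C^{n-1}D]$ and $N_D$ a projection onto $\ker D$, condition \eqref{eq:rank} becomes
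\[
\rank[\mathsf R,\ q(C)BN_D]=\rank[\mathsf R,\ q(C)].
\]
In particular, it holds whenever $(C,D)$ is controllable.
\end{remark}

\begin{remark}
Condition (c) still implies (a) for singular $\Sigma$, including $\Sigma=0$. Apply the theorem to $[\Sigma,I]$ and integrate out the added Brownian motion, as in Proposition~\ref{prop:lower}; by Jensen's inequality the cost does not increase. Necessity uses nondegeneracy.
\end{remark}

\subsection{Initial states of finite value}

Let $d=1$. Define $\cE_c\supset\cE$ as the inverse image in $\R^n$ of the real generalized eigenspace of $C$ on $\R^n/\cR$ that belongs to the eigenvalues on the imaginary axis.

\begin{theorem}\label{thm:domain}
Let Assumptions~\ref{ass:state}, \ref{ass:weights} and~\ref{ass:brownian} hold with $d=1$. Assume \eqref{eq:rank}, and let $0<\theta<\theta_*$.
\begin{enumerate}
\item[(i)] There is $\rho>0$ such that $V_\theta(\xi)<\infty$ whenever $\dist(\xi,\cE_c)<\rho$.
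\item[(ii)] There is a constant $c$, independent of $\theta,\xi,u$, such that $J_\theta(\xi;u)<\infty$ implies
\begin{equation}\label{eq:constraint}
\sup_{t\le T}\dist(X_t,\cE_c)\le c/\sqrt\theta\quad\text{a.s.}
\end{equation}
\end{enumerate}
Consequently, $V_\theta$ is finite on all of $\R^n$ if and only if
\begin{equation}\label{eq:hautus}
\rank[zI-C,\ D]=n\quad\text{for all }z\in\mathbb C\text{ with }\operatorname{Re}z\ne0.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a bounded reference trajectory.}
Apply the scalar case of Lemma~\ref{lem:confine}, with $W$ as the additive noise and no multiplicative terms. It gives a predictable $f$ with $|W_t-\int_0^tf\dd s|\le1$ and $\E e^{\|f\|^2/4}<\infty$. With $\Theta_t=\int_0^t|f|\dd s$,
\begin{equation}\label{eq:osc}
|W_t-W_s|\le2+\Theta_t-\Theta_s,\qquad s\le t.
\end{equation}
Take $K$ from Lemma~\ref{lem:skew}. The spectrum of $C^K$ on $\cE_c$ lies on the imaginary axis. Its real Schur form gives invariant subspaces $\{0\}=\cV_0\subset\dots\subset\cV_l=\cE_c$ such that $e^{hC^K}$ is bounded on each quotient $\cV_j/\cV_{j-1}$. Let $\pi_j$ be the orthogonal projection onto $\cV_{j-1}^\perp$. For some $b>0$, we have $|\pi_je^{hC^K}y|\le b|y|$ for all $j$, $h\in\R$ and $y\in\cV_j$.

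Fix $\xi''\in\cE_c$ and $\varepsilon>0$. We construct a predictable $v$ with $|v|\le\varepsilon|f|$ such that
\[
r_t=e^{W_tC^K}\xi''+\int_0^te^{(W_t-W_s)C^K}v_s\dd s
\]
is bounded by a deterministic constant. Suppose $v$ has been defined up to a stopping time $\tau$, with $|r|\le M$ on $[0,\tau]$ for a constant $M>0$, and $r_\tau\in\cV_j$ on $\{\tau<T\}$. Initially $\tau=0$ and $j=l$. Put $H=bM/\varepsilon$, and let $\tau'$ be the first time at which $\Theta-\Theta_\tau$ reaches $H$, or $T$ if there is none. On $(\tau,\tau']$ set
\[
v_s=-H^{-1}|f_s|\,\pi_je^{(W_s-W_\tau)C^K}r_\tau.
\]
Then $|v|\le\varepsilon|f|$, and modulo $\cV_{j-1}$,
\[
r_t\equiv\Big(1-\frac{\Theta_t-\Theta_\tau}H\Big)e^{(W_t-W_\tau)C^K}r_\tau.
\]
Thus $r_{\tau'}\in\cV_{j-1}$ on $\{\tau'<T\}$. By \eqref{eq:osc}, $W$ oscillates by at most $H+2$ on $[\tau,\tau']$, and $\int_\tau^{\tau'}|v|\dd s\le\varepsilon H$. Hence $r$ has a deterministic bound up to $\tau'$. After $l$ stages, either time $T$ has been reached or $r=0$, and we continue with $v=0$.

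\emph{Step 2: proof of \textup{(i)}.}
We have $\mathrm dr=(\frac12(C^K)^2r+v)\dd s+C^Kr\dd W$. Add to $(r,Kr)$ a response to $\Sigma^\dagger(A^Kr-\frac12(C^K)^2r-v)$. The sum solves \eqref{eq:dist} from $\xi''$ with $w=0$. Its cost $\Psi''$ satisfies $\sqrt{\Psi''}\le c_{\varepsilon,\xi''}+c\,\varepsilon\|f\|$, with $c$ independent of $\varepsilon$. By the choice of $\varepsilon$, we can give $\Psi''$ an exponential moment of any prescribed order.

Choose $\theta<\theta'<\theta_*$ and $\rho>0$ such that $V_{\theta'}(\xi')<\infty$ for $|\xi'|<\rho$. Write $\xi=\xi'+\xi''$ with $|\xi'|<\rho$ and $\xi''\in\cE_c$, and let $\Psi'$ be the cost of the $\theta'$-optimal pair from $\xi'$. Put $p=\sqrt{\theta/\theta'}$. By convexity of $y\mapsto e^{\theta y^2}$, the sum of the two trajectories satisfies
\[
e^{\theta\Psi}\le p\,e^{\theta'\Psi'}+(1-p)\,e^{\theta\Psi''/(1-p)^2}.
\]
The right-hand side is integrable for small $\varepsilon$.

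\emph{Step 3: proof of \textup{(ii)}.}
Split $\R^n/\cE_c$ into the spectral subspaces of $C$ with positive and negative real parts. Let $\pi$ be the resulting map from $\R^n$ onto the first. Then $\pi D=0$ and $\pi C=\widehat C\pi$, where $|e^{-h\widehat C}|\le ce^{-\alpha h}$ for some $\alpha>0$ and all $h\ge0$. Fix $t<T$ and $N\in\mathbb N$. Let $\beta$ equal $\beta_0=N/(T-t)$ on $(t,T]$ and zero before, and put $t_j=t+j/\beta_0$. Variation of constants gives
\begin{equation}\label{eq:hyperbolic}
\pi X_t=\E_t^\beta\Big[e^{-N\widehat C}\pi X_T-\int_t^Te^{-\beta_0(s-t)\widehat C}\pi(AX+Bu)\dd s\Big].
\end{equation}
By \eqref{eq:expN}, $\Lambda=\log\E_te^{c_0\theta\cN}$ is finite a.s. The variable $\cN_j=\sup_{s\le t_j}|X_s|^2+\int_0^{t_j}|u|^2\dd s$ is $\cF_{t_j}$-measurable. Its conditional mean is therefore unchanged when $\beta$ is switched off after $t_j$, and \eqref{eq:entropy} gives $c_0\theta\,\E_t^\beta\cN_j\le\beta_0j/2+\Lambda$. Apply Cauchy--Schwarz on each interval $(t_{j-1},t_j]$ in \eqref{eq:hyperbolic}:
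\[
|\pi X_t|\le\frac c{\sqrt\theta}\Big[e^{-\alpha N}\sqrt{\beta_0N+\Lambda}+\sum_{j\ge1}e^{-\alpha(j-1)}\sqrt{j+\Lambda/\beta_0}\Big].
\]
Letting $N\to\infty$ gives $|\pi X_t|\le c/\sqrt\theta$. For the second spectral subspace use $-\beta$. Continuity of $X$ yields \eqref{eq:constraint}.

Finally, \eqref{eq:hautus} says that all eigenvalues of $C$ on $\R^n/\cR$ lie on the imaginary axis, that is, $\cE_c=\R^n$.
\end{proof}

\begin{corollary}\label{cor:nonlinear}
Under the hypotheses of Theorem~\ref{thm:domain}, suppose that \eqref{eq:hautus} fails. Then every control with $|u_s|\le c(1+\sup_{r\le s}|X_r|)$ has infinite cost, although an optimal control of finite cost exists near the origin.
\end{corollary}

\begin{proof}
Fix $v\in\R^n$ and pass to the equivalent measure under which $W^0$ has drift $\varepsilon^{-1}\Sigma^\dagger v$ on $(0,\varepsilon]$. By Gronwall's inequality, the second moment of $\sup_{s\le\varepsilon}|X_s|$ is bounded uniformly in $\varepsilon$. The mean of $X_\varepsilon$ therefore tends to $\xi+v$. Since $v$ is arbitrary and $\cE_c\ne\R^n$, the bound \eqref{eq:constraint} cannot hold.
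\end{proof}

\section{The solvability criterion for a Poisson channel}\label{sec:jumps}

By \eqref{eq:rank}, full actuation of the drift by noise-free inputs overcomes any Brownian channel. It cannot overcome an expanding jump map, because bursts of jumps are too likely.

\begin{theorem}\label{thm:jump}
Let Assumptions~\ref{ass:state} and~\ref{ass:weights} hold. Suppose that $C_i=D_i=0$ for all $i$, that there is one mark, of rate $\nu_0>0$, and that $E,F$ are constant. Put $\cR_J=\im[F,EF,\dots,E^{n-1}F]$.
\begin{enumerate}
\item[(i)] If the powers of $I+E$ are bounded on $\R^n/\cR_J$, then $\theta_*>0$, and $V_\theta(\xi)\le c_\theta(1+|\xi|^2)$ for all $\xi$ and $0<\theta<\theta_*$.
\item[(ii)] Otherwise, $J_\theta(\xi;u)=\infty$ for all $\theta>0$, $\xi$ and $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By pole assignment, choose a constant $K$ such that $I+E^K$ is nilpotent on $\cR_J$. Its eigenvalues then lie in the closed unit disc, and those on the circle are semisimple. It is therefore nonexpansive in some Euclidean norm, and Assumption~\ref{ass:jump} holds. With $u=Kx_-$, this norm of $x$ does not increase at jumps. Gronwall's inequality between jumps gives $\Psi(x,u)\le c(|\xi|^2+\|w\|^2)$. Thus $\gamma_*<\infty$, and the first paragraph of Step~4 in Theorem~\ref{thm:rank} applies to every $\xi$.

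(ii) The Jordan form on the quotient gives $z\in\mathbb C$ and complex row vectors $p\ne0$ and $p'$, both vanishing on $\cR_J$, such that $p(I+E)=zp$ and
\[
|z|>1,\ p'=0,\qquad\text{or}\qquad|z|=1,\ p'(I+E)=z(p'+p).
\]
Fix $\xi$ and $u$. The continuous martingale part of $pX$ is nonzero. Hence there are $t<T$ and $a>0$ such that $\Omega'=\{|pX_t|\ge a\}$ has positive probability. Let $N_s$ count the jumps in $(t,s]$, and put $y=z^{-N}pX$ and $y'=z^{-N}p'X$. Since $pF=p'F=0$, the process $y$ is continuous. When $|z|=1$, the process $y'$ increases by $y_s$ at a jump time $s$. Between jumps, both have drift at most $c(|X|+|u|)$ and bounded, $\G$-predictable integrands against $W^0$.

Put $\varepsilon=j^{-3}$. Let $\Omega_j$ be the part of $\Omega'$ on which $N_{t+\varepsilon}=j$ and both $W^0$-integrals stay below $a/4$ in modulus on $[t,t+\varepsilon]$. Given $\cF_t\vee\cG_T$, these integrals are martingales with variance at most $c\varepsilon$. For large $j$,
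\[
\Pp(\Omega_j)\ge\tfrac12\Pp(\Omega')\,e^{-\nu_0\varepsilon}(\nu_0\varepsilon)^j/j!\ge e^{-5j\log j}.
\]
On $\Omega_j\cap\{\cN\le j^2\}$, the drift integrals are at most $cj\sqrt\varepsilon\le a/4$, so $|y_s-y_t|\le a/2$ on $[t,t+\varepsilon]$. If $|z|>1$, then $|pX_{t+\varepsilon}|\ge|z|^ja/2$. If $|z|=1$, then $|y'_{t+\varepsilon}-y'_t|\ge(j-1)a/2$. In either case there is $c'>0$ such that $\cN\ge c'j^2$ on all of $\Omega_j$ for large $j$. Thus $\E e^{c_0\theta\cN}\ge\exp(c_0\theta c'j^2-5j\log j)\to\infty$, and \eqref{eq:expN} gives the claim.
\end{proof}

\begin{remark}
For a unit-rate Poisson process $N$, consider $\mathrm dX=(X_-+u)(\mathrm dN-\mathrm ds)+\mathrm dW^0$. These are the pure-jump dynamics of \citet{MLM} with additive noise, and they fall under (i). The system $\mathrm dX=u\dd s+X_-(\mathrm dN-\mathrm ds)+\mathrm dW^0$ falls under (ii), although $u=-w$ shows that $\gamma_*<\infty$. Hence Assumption~\ref{ass:jump} cannot simply be dropped from Theorem~\ref{thm:breakdown}(ii).
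\end{remark}

\section{Analytical examples}\label{sec:examples}

There are no jumps in this section. Unless stated otherwise, $A=0$, $\Sigma=I$ and $\Psi=|X_T|^2+\|u\|^2$.

\subsection{Explicit breakdown points}

\begin{example}
Let $d=1$ and $D=0$, and let $C$ have no eigenvalue on the imaginary axis. Allow any data satisfying Assumptions~\ref{ass:state} and~\ref{ass:weights} with constant $B,C,\Sigma,R$. Here $\cE=\cE_c=\{0\}$, so the problem is solvable exactly when $\rank B=n$. By \eqref{eq:backward} and Lemma~\ref{lem:steer}, a strategy of finite level keeps $x\equiv0$, which means $Bu=-\Sigma w$. Minimizing $\ip{Ru}{u}$ under this constraint gives
\[
\theta_*=\frac1{2\lambda_{\max}\big(\Sigma^\tp(BR^{-1}B^\tp)^{-1}\Sigma\big)}.
\]
For the scalar system $\mathrm dX=u\dd s+\kappa X\dd W+\mathrm dW^0$ with the default cost, $\theta_*=1/2$ for every $\kappa\ne0$. Below this value the optimal state is bounded, and no linear feedback with bounded gain has finite cost. For $\kappa=0$, the classical equation $\dot P=(1-2\theta)P^2$, $P(T)=1$, breaks down at $\theta=(1+1/T)/2$. The breakdown point is thus discontinuous at $\kappa=0$.
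\end{example}

\begin{example}
Let $n=2$, $d=m=1$, $D=0$ and $Cy=(y_2,0)^\tp$. Then $\cE=\R\times\{0\}$ and $\cE_c=\R^2$. For $B=(1,0)^\tp$, every cost is infinite. For $B=(0,1)^\tp$, a strategy of finite level must use $u=-w_2$, and its cost is $(\int_0^Tw_1\dd s)^2+\|w_2\|^2$. Hence $\theta_*=1/(2\max\{T,1\})$. For $\theta<\theta_*$ the value is finite everywhere, but by \eqref{eq:growth} it has no quadratic bound along the second axis.
\end{example}

\subsection{Solvability with noisy actuators}

\begin{example}
Let $n=2$, $d=m=1$, $C=\operatorname{diag}(1,-1)$ and $D=\kappa(1,1)^\tp$, with $B$ arbitrary. For $\kappa=0$ we have $\cE=\{0\}$, and every cost is infinite. For $\kappa\ne0$, the gain $K=\kappa^{-1}(-1,1)$ gives
\[
C+DK=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Here $\cE=\R^2$, and for small $\theta$ the value is finite everywhere with quadratic growth. Arbitrarily weak actuator noise thus makes an unsolvable problem solvable.
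\end{example}

\begin{example}
Let the control be a $2\times2$ matrix $u$, let the state be $(Y,Z)\in\R^2\times\R$, and add $\mathrm dW^0$ to
\[
\mathrm dY=u\,(\mathrm dW^1,\mathrm dW^2)^\tp,\qquad\mathrm dZ=\tr u\dd s+Z\dd W^3.
\]
The channels are separated, $\cE=\R^2\times\{0\}$, and $U_0$ is the whole input space. Given $h$ and $v$, take a unit vector $e\perp(h_1,h_2)$ and $u=-v_3ee^\tp$. Then \eqref{eq:criterion} holds, so $\theta_*>0$, although every nonzero input generates noise. With several controlled channels, condition (c) therefore cannot be replaced by \eqref{eq:rank} with $\bigcap_i\ker D_i$ in place of $\ker D$.
\end{example}

\section{Conclusion}

With coercive weights, independent nondegenerate additive noise and the jump condition of Assumption~\ref{ass:jump}, the entropic cost breaks down at $1/(2\gamma_*^2)$, where $\gamma_*$ is the almost sure attenuation level. For single or separated Brownian channels with constant input and noise matrices, solvability is decided by the bounded orbits of the noise and the directions that the input reaches directly. For a single Poisson channel, only the uncontrollable jump map matters. We have not treated the critical value $\theta=\theta_*$, indefinite weights, necessity for singular $\Sigma$, or an algebraic test for several channels when one of them carries both state and control. The optimal control exists and is unique wherever the value is finite, but we give no formula for it.

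\appendix
\section{Undecidability with two jump marks}\label{app:undec}

\citet{BT} prove that no algorithm decides, from two square rational matrices, whether the set of all their products is bounded. This rules out an effective criterion for general jump systems.

\begin{proposition}
For systems \eqref{eq:state} with two marks and constant rational data satisfying Assumptions~\ref{ass:state} and~\ref{ass:weights}, it is undecidable whether $V_\theta(0)<\infty$ for some $\theta>0$.
\end{proposition}

\begin{proof}
Given $M_1,M_2$, take two marks of unit rate, $E(e)=M_e-I$, $A=E(1)+E(2)$ and $B=C_i=D_i=F=0$. Let $\Sigma=I$, $T=1$ and $\Psi=|X_1|^2+\|u\|^2$. The state follows $W^0$ between jumps and is multiplied by $M_e$ at a jump with mark $e$.

If all products, including the empty one, have operator norm at most $M$, then given $\cG_T$ the vector $X_1$ is centered Gaussian with covariance at most $M^2I$. Hence $J_\theta(0;0)<\infty$ for small $\theta$. Conversely, a finite cost gives a strategy of finite level $\gamma$, by Proposition~\ref{prop:lower}. Take $w=2v\1_{(0,1/2]}$. With positive probability there is no jump before time $1/2$ and the later marks form a prescribed word. On this event $x_1$ is the corresponding product applied to $v$, and $|x_1|\le\sqrt2\,\gamma|v|$. Thus all products are bounded.
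\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aubin and Da Prato(1990)]{AD}
Aubin, J.-P., Da Prato, G. (1990). Stochastic viability and invariance. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 17, 595--613.

\bibitem[Bardi and Cesaroni(2005)]{BC}
Bardi, M., Cesaroni, A. (2005). Almost sure stabilizability of controlled degenerate diffusions. \emph{SIAM J. Control Optim.} 44, 75--98.

\bibitem[Blondel and Tsitsiklis(2000)]{BT}
Blondel, V.D., Tsitsiklis, J.N. (2000). The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.} 41, 135--140.

\bibitem[Chen et al.(1998)]{CLZ}
Chen, S., Li, X., Zhou, X.Y. (1998). Stochastic linear quadratic regulators with indefinite control weight costs. \emph{SIAM J. Control Optim.} 36, 1685--1702.

\bibitem[Dai Pra et al.(1996)]{DMR}
Dai Pra, P., Meneghini, L., Runggaldier, W.J. (1996). Connections between stochastic control and dynamic games. \emph{Math. Control Signals Systems} 9, 303--326.

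\bibitem[Duffie and Epstein(1992)]{DE}
Duffie, D., Epstein, L.G. (1992). Stochastic differential utility. \emph{Econometrica} 60, 353--394.

\bibitem[Dupuis et al.(2000)]{DJP}
Dupuis, P., James, M.R., Petersen, I. (2000). Robust properties of risk-sensitive control. \emph{Math. Control Signals Systems} 13, 318--332.

\bibitem[Elliott and Kalton(1972)]{EK}
Elliott, R.J., Kalton, N.J. (1972). The existence of value in differential games. \emph{Mem. Amer. Math. Soc.} 126.

\bibitem[Fleming and McEneaney(1995)]{FM}
Fleming, W.H., McEneaney, W.M. (1995). Risk-sensitive control on an infinite time horizon. \emph{SIAM J. Control Optim.} 33, 1881--1915.

\bibitem[Glover and Doyle(1988)]{GD}
Glover, K., Doyle, J.C. (1988). State-space formulae for all stabilizing controllers that satisfy an $H^\infty$-norm bound and relations to risk sensitivity. \emph{Systems Control Lett.} 11, 167--172.

\bibitem[Hinrichsen and Pritchard(1998)]{HP}
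Hinrichsen, D., Pritchard, A.J. (1998). Stochastic $H^\infty$. \emph{SIAM J. Control Optim.} 36, 1504--1538.

\bibitem[Ito et al.(2019)]{Ito}
Ito, Y., Fujimoto, K., Tadokoro, Y., Yoshimura, T. (2019). Risk-sensitive linear control for systems with stochastic parameters. \emph{IEEE Trans. Automat. Control} 64, 1328--1343.

\bibitem[Jacobson(1973)]{Jacobson}
Jacobson, D.H. (1973). Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. \emph{IEEE Trans. Automat. Control} 18, 124--131.

\bibitem[James(1992)]{James}
James, M.R. (1992). Asymptotic analysis of nonlinear stochastic risk-sensitive control and differential games. \emph{Math. Control Signals Systems} 5, 401--417.

\bibitem[Lasry and Lions(1989)]{LL}
Lasry, J.-M., Lions, P.-L. (1989). Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. I. \emph{Math. Ann.} 283, 583--630.

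\bibitem[Li and Yong(2026)]{LY}
Li, L., Yong, J. (2026). Stochastic optimal linear quadratic controls with a recursive cost functional. arXiv:2601.21748.

\bibitem[L\"u and Wang(2026)]{LW}
L\"u, Q., Wang, Y. (2026). A unified Kalman-type classification of controllability for linear stochastic systems. arXiv:2610.14975.

\bibitem[Ma et al.(2026)]{MLM}
Ma, X., Liu, Y., Meng, Q. (2026). Recursive stochastic linear--quadratic control with indefinite weights for jump--diffusion systems with random coefficients. arXiv:2610.02530.

\bibitem[McLane(1971)]{McLane}
McLane, P.J. (1971). Optimal stochastic control of linear systems with state- and control-dependent disturbances. \emph{IEEE Trans. Automat. Control} 16, 793--798.

\bibitem[Moon and Ba\c{s}ar(2017)]{MB}
Moon, J., Ba\c{s}ar, T. (2017). Risk-sensitive control of Markov jump linear systems: caveats and difficulties. \emph{Int. J. Control Autom. Syst.} 15, 462--467.

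\bibitem[Runolfsson(2000)]{Runolfsson}
Runolfsson, T. (2000). Risk-sensitive control of stochastic hybrid systems on infinite time horizon. \emph{Math. Probl. Eng.} 5, 459--478.

\bibitem[Sun et al.(2021)]{SXY}
Sun, J., Xiong, J., Yong, J. (2021). Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls. \emph{Ann. Appl. Probab.} 31, 460--499.

\bibitem[Tang(2003)]{Tang}
Tang, S. (2003). General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations. \emph{SIAM J. Control Optim.} 42, 53--75.

\bibitem[Whittle(1981)]{Whittle}
Whittle, P. (1981). Risk-sensitive linear/quadratic/Gaussian control. \emph{Adv. Appl. Probab.} 13, 764--777.

\bibitem[Wonham(1967)]{Wonham}
Wonham, W.M. (1967). On pole assignment in multi-input controllable linear systems. \emph{IEEE Trans. Automat. Control} 12, 660--665.

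\bibitem[Zhang et al.(2020)]{ZDM}
Zhang, F., Dong, Y., Meng, Q. (2020). Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients. \emph{SIAM J. Control Optim.} 58, 393--424.

\end{thebibliography}
\end{document}
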